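\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cind}{\mathrel{\perp\mspace{-9mu}\perp}}
\newcommand{\notcind}{\mathrel{\,\not\!\cind}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\ii}{\mathrm{i}}

\title{Without Oracles: A Short Proof of Bow-Free Identifiability in
Location-Scale Noise Models with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

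\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Khan, Shimizu and Pham that bow-free acyclic
directed mixed graphs (ADMGs) are identifiable in location-scale noise models
with hidden variables. We give a self-contained proof of about one page, which
compares two models with the same observed distribution by one induction along
the causal order. On the most literal reading of its hypotheses the theorem is
false, because a hidden mediator can imitate a direct edge exactly. We
therefore prove it with residual faithfulness in the form that the original
proof uses, and with ``nonlinear'' strengthened to suit location-scale
equations. Two counterexamples on three variables show that neither provision
can be omitted. The class of graphs and the conclusion are unchanged.
\end{abstract}

\section{Introduction}

Different causal graphs can entail the same conditional
independences~\citep{spirtes2000}. One way to tell such graphs apart is to
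restrict the structural equations. When every variable is observed, this works
for linear non-Gaussian models~\citep{shimizu2006}, for nonlinear additive
noise models~\citep{hoyer2009,peters2011}, and, up to exceptional cases, for
location-scale noise models (LSNMs)~\citep{immer2023},
\[
x_i=f_i(\PA_i)+g_i(\PA_i)\,\epsilon_i .
\]

With hidden variables the target becomes an acyclic directed mixed graph
(ADMG). \citet{wang2023} recovered bow-free ADMGs in the linear non-Gaussian
case. For causal additive models, \citet{maeda2021} sorted pairs of variables
into three types according to which regression residuals can be made
independent. \citet{ashman2023} used this classification to identify bow-free
ADMGs under additive noise, and \citet{pham2026} refined it to orient some
confounded pairs.

\citet[Theorem~3]{khan2026} stated bow-free identifiability for a two-level
LSNM with hidden variables, called LSNM-UV. Theirs is the only proof we know
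of. It establishes the three-way classification, in both directions, from four
auxiliary results, and then turns it into an oracle. This route requires
control of \emph{every} regression, including regressions on descendants, and
it rests on the claim that no regression removes a noise arriving through a
hidden parent. That claim can fail once residuals may be rescaled, and the
theorem then fails with it.

Our argument looks at one regression per variable, namely the one supplied by
a rival model. Bow-freeness makes this regression correct under interventions
in the true model. Nonlinearity implies that only a direct cause can act on a
variable by a pure shift and rescaling. So every rival parent is a true parent.
The contributions are as follows.
\begin{itemize}
\item \textbf{Short proof.} We prove identifiability over all latent DAGs with
a bow-free projection (Theorem~\ref{thm:main}). The proof needs no oracle, no
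classification of pairs and no d-separation, and it quotes no earlier result.
\item \textbf{Hypotheses.} The literal statement in \citep{khan2026} is false
for every regression class (Example~\ref{ex:exp}), so some repair is
unavoidable. We use Assumptions~\ref{ass:rf} and~\ref{ass:nl}. Neither can be
relaxed to its weaker reading (Examples~\ref{ex:exp} and~\ref{ex:cauchy}).
\item \textbf{Scope.} For causal additive models with continuous terms, our
nonlinearity condition just says that no term is affine. Among continuous
one-parent mechanisms it excludes only a linear and an exponential family
(Proposition~\ref{prop:scope}). Without it, the same induction proves the
theorem wherever the claim about hidden noise is true
(Theorem~\ref{thm:beyond}).
\end{itemize}

Several ingredients have precedents. The effective noises $\eta_i$ and the sets
$N_i$ below come from \citep{khan2026}. Comparing two models directly, and
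isolating a last parent in the causal order, follows \citet{peters2011}.
\citet{wang2023} certify parents by testing a residual against the parents'
residuals. The closest argument is that of
\citet[Lemma~3.3]{tramontano2024}: for linear models on a known graph, they
express rival errors through the true ones and use that independent linear
forms share no error term. \citet{schultheiss2023} study when a regression has
a counterfactual meaning, and \citet{cai2019} study additive noise models whose
form is lost along a chain of hidden mediators.

\section{Preliminaries}

\subsection{Identifiability}
A \emph{model} consists of a finite DAG $G$ on $V=X\cup U$, structural
functions and noise distributions. The observed set $X=\{x_i\}$ is fixed,
whereas the hidden set $U$ may change from model to model.

\begin{definition}[Identifiability]
A graph function $T$ is identifiable over a class of models if any two members
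with the same distribution of $X$ have graphs $G,G'$ with $T(G)=T(G')$.
\end{definition}

\subsection{Unobserved paths and mixed graphs}
Write $K_i$ for the observed parents of $v_i\in V$ and $Q_i$ for its hidden
parents. Let $\An(Q_i)$ consist of $Q_i$ and all its ancestors.

\begin{definition}[Unobserved paths~\citep{maeda2021,khan2026}]
Let $i\ne j$. There is an \emph{unobserved causal path} (UCP) from $x_j$ to
$x_i$ if $x_j\in\An(Q_i)$. There is an \emph{unobserved backdoor path} (UBP)
between them if $\An(Q_i)\cap\An(Q_j)\ne\varnothing$.
\end{definition}

\begin{definition}[Bow-free projection]
The projection $T_{ADMG}(G)=(A,B)$ is a pair of binary matrices with zero
diagonal. Here $A(i,j)=1$ means $x_j\in K_i$, and $B(i,j)=1$ means that $x_i$
and $x_j$ are joined by a UBP or by a UCP in either direction. A model is
\emph{bow-free} if $x_j\in K_i$ implies $B(i,j)=0$.
\end{definition}

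\section{The Causal Model}

The LSNM-UV equations, with mutually independent noises $\epsilon_i$, are
\begin{equation}\label{eq:model}
v_i=f_i^1(K_i)+g_i^1(K_i)\,\eta_i,\qquad
\eta_i=f_i^2(Q_i)+g_i^2(Q_i)\,\epsilon_i .
\end{equation}
The functions are defined for all real arguments, the scales $g_i^1,g_i^2$ are
positive, and a function of no variables is a constant. Thus
$v_i=\mu_i(\PA_i)+\sigma_i(\PA_i)\epsilon_i$ with $\sigma_i>0$. We call this
expression the \emph{mechanism} of $v_i$. The equations can be solved for any
vector $e\in\R^V$ of noise values. Whatever values its parents take, $v_i$ can
be set to any real number by a suitable choice of $e_i$.

The effective noise $\eta_i$ is a function of
$N_i=\{\epsilon_i\}\cup\{\epsilon_k: v_k\in\An(Q_i)\}$. For observed
$x_i\neq x_j$, the definitions of UCP and UBP say exactly that
\begin{equation}\label{eq:B}
B(i,j)=0\iff N_i\cap N_j=\varnothing .
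\end{equation}

A \emph{residual} of $x_i$ on $Z\subseteq X\setminus\{x_i\}$ is a function
$r=(x_i-f(Z))/g(Z)$ with $g>0$. Taking $(f,g)=(f_i^1,g_i^1)$ gives the
\emph{structural residual}, which equals $\eta_i$. Substituting the solution
of~\eqref{eq:model} turns any residual into a function $r(e)$ on $\R^V$. We say
that $r$ \emph{involves} $\epsilon_k$ if changing $e_k$ alone can change
$r(e)$. As in \citep{khan2026}, fix a class $\mathcal H$ of residuals that
contains the structural residuals of the models being compared.

\begin{assumption}[Residual faithfulness]\label{ass:rf}
If $r,\tilde r\in\mathcal H$ are residuals of different variables and involve a
common noise, then $r\notcind\tilde r$.
\end{assumption}

\begin{remark}
Assumption~2 of \citep{khan2026} is given both in words, as a condition on
residuals with terms in the same noise, and as the formula
\begin{equation}\label{eq:weak}
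\epsilon_k\notcind r\ \text{ and }\ \epsilon_k\notcind\tilde r
\quad\Longrightarrow\quad r\notcind\tilde r .
\end{equation}
Assumption~\ref{ass:rf} is the version in words, which is the stronger one.
The proofs of Lemmas~2 and~7 in \citep{khan2026} identify varying with a noise
and being statistically dependent on it, so they also use this version. If all
functions are continuous and all noises have support $\R$, then $r$ involves
$\epsilon_k$ exactly when it is not almost surely a function of the other
noises.
\end{remark}

In \citep{khan2026} the functions in~\eqref{eq:model} are called nonlinear.
Following \citep{maeda2021}, the word is used through the principle that
$\varphi(s+t)$ does not split into a function of $s$ plus a function of $t$
\citep[Lemma~6]{khan2026}. A location-scale equation needs this principle for
rescalings as well as shifts. For a given edge, write the mechanism of the
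child as $m(t,p,z)=\mu(t,p)+\sigma(t,p)z$. Here $t$ is the parent on that edge,
$p$ lists the other parents, and $z$ is the noise value.

\begin{assumption}[Nonlinearity]\label{ass:nl}
The structural functions are continuous. On every edge, an identity
\begin{equation}\label{eq:nl}
m\bigl(\alpha(s)+\beta(s)t,\;p(s),\;z\bigr)=\gamma(s)+\delta(s)\,\xi(t,z)
\qquad\text{for all }s,t,z\in\R,
\end{equation}
with $\alpha,\beta,p$ continuous and $\beta,\delta>0$, can hold only if
$\alpha$ and $\beta$ are constant.
\end{assumption}

In words, shifting and rescaling a parent must do more than shift and rescale
the child. The condition concerns one mechanism at a time and does not mention
residuals or distributions. It forces each mechanism to depend on each parent,
since otherwise $\alpha(s)=s$ would satisfy~\eqref{eq:nl}. In particular, the
pair $(f_i^1,g_i^1)$ depends on every member of $K_i$.

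The causal faithfulness condition (CFC), that all conditional independences on
$V$ come from d-separation, is also assumed in \citep{khan2026}.
Theorem~\ref{thm:main} does not need it.

\section{Identifiability result}

Call a residual on $Z$ \emph{clean} if it involves no $\epsilon_j$ with
$x_j\in Z$. Let $v_i^a(e)$ be the value of $v_i$ when $Z$ is held at
$a\in\R^Z$ and the remaining equations are solved with noise vector $e$.

\begin{lemma}[Clean residuals predict interventions]\label{lem:do}
If $r=(x_i-f(Z))/g(Z)$ is clean, then
\begin{equation}\label{eq:do}
x_i^a(e)=f(a)+g(a)\,r(e)\qquad\text{for all $a$ and $e$}.
\end{equation}
In particular, $r$ involves $\epsilon_i$.
\end{lemma}

\begin{proof}
Reset the noises of $Z$, in causal order, so that $Z$ takes the value $a$. This
turns $x_i$ into $x_i^a(e)$ and leaves $r$ unchanged, which
gives~\eqref{eq:do}. The left side of~\eqref{eq:do} is strictly increasing in
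$e_i$.
\end{proof}

An \emph{experiment} consists of a set $Z\subseteq X$, a continuous path
$a(s)$ in $\R^Z$ and a vector $d\in\R^V$. It holds $Z$ at $a(s)$ and shifts the
noise by $sd$, so that $v_i(s,e)=v_i^{a(s)}(e+sd)$. We say that $v_i$
\emph{moves} if $v_i(s,e)$ varies with $s$ for some $e$.

\begin{lemma}[Indirect effects are not location-scale]\label{lem:move}
Suppose Assumption~\ref{ass:nl} holds. In an experiment, let $v_i\notin Z$ have
$d_i=0$ and a moving parent outside $Z$. Then $v_i(s,e)$ is not of the form
$\gamma(s)+\delta(s)\rho(e)$ with $\delta>0$. In particular, $v_i$ moves.
\end{lemma}

\begin{proof}
Fix a causal order, and let $v_l$ be the last moving parent outside $Z$. Fix
the noises before $v_l$ at values for which it moves. Then
$v_l=\alpha(s)+\beta(s)e_l$, where $\alpha$ and $\beta>0$ are continuous and
not both constant.

Given $t$ and $z$, set $e_l=t$ and $e_i=z$. Choose the noises of the variables
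outside $Z$ that lie strictly between $v_l$ and $v_i$ so that these variables
vanish at $s=0$. Set the remaining noises to zero, and call the resulting
vector $e(t,z)$. Any other parent of $v_i$ precedes $v_l$, or lies in $Z$, or
else does not move and so vanishes for all $s$. Hence the other parents form a
continuous path $p(s)$ that does not depend on $(t,z)$, and
\[
v_i\bigl(s,e(t,z)\bigr)=m\bigl(\alpha(s)+\beta(s)t,\;p(s),\;z\bigr).
\]
The stated form would now give~\eqref{eq:nl} with $\xi(t,z)=\rho(e(t,z))$,
which is impossible.
\end{proof}

\begin{proposition}\label{prop:clean}
In a bow-free model satisfying Assumption~\ref{ass:nl}, let
$r=(x_i-f(Z))/g(Z)$ be clean. Suppose the pair $(f,g)$ is continuous and
depends on every member of $Z$. Then $Z\subseteq K_i$, and $r$ involves every
noise in $N_i$.
\end{proposition}

\begin{proof}
Let $x_j\in Z$. Take $d=0$, and let $a(s)$ be a line in the direction of $x_j$
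on which $(f,g)$ is not constant. By Lemma~\ref{lem:do},
$x_i(s,e)=f(a(s))+g(a(s))r(e)$ with $r$ not constant. So $x_i$ moves, and
therefore one of its parents moves. By Lemma~\ref{lem:move} that parent lies in
$Z$, where only $x_j$ moves. Thus $x_j\in K_i$.

Lemma~\ref{lem:do} shows that $r$ involves $\epsilon_i$. Let $v_k\in\An(Q_i)$,
and take a directed path from $v_k$ to $x_i$ whose last edge starts in $Q_i$. A
member of $K_i$ on this path would create a bow, so the path avoids $Z$. Take
$a(s)$ constant and let $d$ be the $k$th unit vector. Then $v_k$ moves, and
Lemma~\ref{lem:move}, applied along the path, shows that $x_i$ moves. Since
$x_i(s,e)=f(a)+g(a)r(e+sd)$, the residual involves $\epsilon_k$.
\end{proof}

We can now prove the identifiability theorem.

\begin{theorem}\label{thm:main}
$T_{ADMG}$ is identifiable over the bow-free LSNM-UV models that satisfy
Assumptions~\ref{ass:rf} and~\ref{ass:nl}.
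\end{theorem}

\begin{proof}
Let $M$ and $M'$ be two such models with the same distribution of $X$, and mark
the objects of $M'$ with primes. Let $r_i$ be the structural residual of $x_i$
in $M'$. It is a function of $X$, so we can evaluate it in $M$. The words
``involves'' and ``clean'' will refer to $M$. If $B'(i,j)=0$, then
$\eta_i'\cind\eta_j'$ by~\eqref{eq:B}, that is, $r_i\cind r_j$ under the common
distribution. Assumption~\ref{ass:rf} gives
\begin{equation}\label{eq:key}
B'(i,j)=0\quad\Longrightarrow\quad
\text{$r_i$ and $r_j$ involve no common noise.}
\end{equation}

Every $r_i$ is clean, by induction along a causal order of $G'$. Indeed, let
$x_j\in K_i'$. Then $r_j$ is clean, so it involves $\epsilon_j$ by
Lemma~\ref{lem:do}. Bow-freeness gives $B'(i,j)=0$, so $r_i$ does not involve
$\epsilon_j$.

Proposition~\ref{prop:clean} now gives $K_i'\subseteq K_i$, that is,
$A'\le A$. It also shows that $r_i$ involves all of $N_i$, so \eqref{eq:key}
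and~\eqref{eq:B} give $B\le B'$. Exchanging $M$ and $M'$ gives
$(A,B)=(A',B')$.
\end{proof}

The proof is complete at this point. The rest of the section concerns its
hypotheses.

\paragraph{Examples for Theorem~\ref{thm:main}.}
In both examples, a chain $x\to u\to y$ with $u$ hidden has the same observed
distribution as a single edge $x\to y$. The projections, $x\leftrightarrow y$
and $x\to y$, are bow-free and different. The distributional and faithfulness
claims are proved in Appendix~\ref{app:examples}.

\begin{example}[Non-affine functions are not enough]\label{ex:exp}
Let
\[
x=\epsilon_x,\qquad u=x^2+\epsilon_u,\qquad y=2^u+2^u\epsilon_y .
\]
Then $y=2^{x^2}+2^{x^2}\epsilon'$, where
$\epsilon'=2^{\epsilon_u}(1+\epsilon_y)-1$ is independent of $x$. This is an
LSNM on $x\to y$, whatever the noise distributions. Rescaling has removed
$\epsilon_x$ from $y$, although it arrives through a hidden parent.

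For suitable Bernoulli noises, both models satisfy the CFC and
satisfy~\eqref{eq:weak} for \emph{all} residuals. So Theorem~3 of
\citep{khan2026}, read literally, fails for every $\mathcal H$. Both models
also satisfy Assumption~\ref{ass:rf} when $\mathcal H$ consists of their
structural residuals, so Assumption~\ref{ass:nl} cannot be dropped. The
constant scale of $u$ is inessential. The same conclusions hold for
$u=x^2+x^2\epsilon_u$ and $y=u^2+u^2\epsilon_y$, with noises that keep $x$ and
$u$ positive.
\end{example}

\begin{example}[Formula~\eqref{eq:weak} is not enough]\label{ex:cauchy}
With standard Cauchy noises and $x=\epsilon_x$, the chain and the edge
\[
u=\frac{\epsilon_u-x}{1+x^2},\quad y=\frac{\epsilon_y-u}{1+u^2}
\qquad\text{and}\qquad
y=\frac{x+(x^2+2)\,\epsilon'}{x^2+4}
\]
give the same distribution of $(x,y)$. Both satisfy Assumption~\ref{ass:nl} and
the CFC. Both satisfy~\eqref{eq:weak} when $\mathcal H$ consists of their
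structural residuals. So~\eqref{eq:weak} cannot replace
Assumption~\ref{ass:rf}.
\end{example}

The next result, proved in Appendix~\ref{app:scope}, gives explicit criteria
for Assumption~\ref{ass:nl}.

\begin{proposition}\label{prop:scope}
A continuous mechanism meets the condition of Assumption~\ref{ass:nl} in the
parent $t$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\log\sigma(t,p)=\lambda(t)+c(p)$ with $\lambda$ not affine, and
$\mu$ is arbitrary;
\item[(b)] $\sigma$ is constant, and $\mu(t,p)=\lambda(t)+c(p)$ with $\lambda$
not affine;
\item[(c)] $t$ is the only parent, and $m$ is neither of the form
$c_0+c_1t+c_2z$ nor of the form $c_0+(c_1+c_2z)\exp(\kappa t)$.
\end{enumerate}
\end{proposition}

Case~(a) includes the simulation families of \citep{khan2026} before their
scales are clipped. Case~(b) is the causal additive model. The exponential
exception in~(c) is the mechanism of $y$ in Example~\ref{ex:exp}.

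Assumption~\ref{ass:nl} does exclude some other mechanisms, such as those that
see two parents only through their sum. One can instead take as a hypothesis
the claim about hidden noise made in Case~1 of the proof of
\citep[Proposition~1]{khan2026}. Then Lemma~\ref{lem:do} alone suffices.

\begin{theorem}\label{thm:beyond}
Theorem~\ref{thm:main} remains true if Assumption~\ref{ass:nl} is replaced by
the CFC and the following condition: every residual of $x_i$ in $\mathcal H$
involves $\epsilon_k$ for all $v_k\in\An(Q_i)$.
\end{theorem}

\begin{proof}
Statement~\eqref{eq:key} and the induction after it do not use
Assumption~\ref{ass:nl}. So $r_i$ involves $\epsilon_i$, and by the new
condition it involves all of $N_i$. As before, $B=B'$.

Put $Z=K_i\cup K_i'$. For $x_j\in Z$, bow-freeness gives $B(i,j)=B'(i,j)=0$.
By \eqref{eq:B} and~\eqref{eq:key}, neither $\eta_i$ nor $r_i$ involves
$\epsilon_j$, so both are clean as residuals on $Z$. Write $(f,g)$ and
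$(f',g')$ for their location and scale functions. Lemma~\ref{lem:do} gives
\[
f(a)+g(a)\,\eta_i(e)=f'(a)+g'(a)\,r_i(e)\qquad\text{for all $a$ and $e$}.
\]
Fixing $a$ shows that $r_i=c_0+c_1\eta_i$ with $c_1>0$. Since $\eta_i$ is not
constant, $g=c_1g'$ and $f=f'+c_0g'$. The two pairs therefore depend on the
same variables. The pair $(f,g)$ depends on every $x_j\in K_i$, since otherwise
$x_i\cind x_j\mid\PA_i\setminus\{x_j\}$, against the CFC. The same holds in
$M'$, so $K_i=K_i'$.
\end{proof}

\section{Conclusion}

Bow-free identifiability in LSNM-UV follows from two facts: a clean residual
predicts interventions (Lemma~\ref{lem:do}), and an indirect effect is not a
pure shift and rescaling (Lemma~\ref{lem:move}). The literal statement of
\citep{khan2026} is false, and Theorem~\ref{thm:main} proves its conclusion
under repaired hypotheses. We have not examined the search algorithm of that
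paper. We also leave open whether~\eqref{eq:weak} can replace
Assumption~\ref{ass:rf} when $\mathcal H$ is required to be sufficiently rich.

\appendix
\section{Supplementary proofs}
Nothing in this appendix is used in the proofs of Theorems~\ref{thm:main}
and~\ref{thm:beyond}.

\subsection{Proofs for Examples~\ref{ex:exp} and~\ref{ex:cauchy}}
\label{app:examples}
In each example the structural residuals of the two models are $x$, $y$ and
$r$, where $r$ is the residual that equals $\epsilon'$ in the edge model.

\begin{proof}[Proof for Example~\ref{ex:exp}]
Let $\epsilon_x,\epsilon_u,\epsilon_y$ be Bernoulli variables whose success
probabilities are algebraically independent over $\mathbb Q$. Almost surely,
\[
u=\epsilon_x+\epsilon_u,\qquad
\log_2y=\epsilon_x+\epsilon_u+\epsilon_y,\qquad
\epsilon'=2^{\epsilon_u+\epsilon_y}-1 .
\]

\emph{The CFC.} The event $y=1$ forces $x=u=0$, and $u=0$ forces $x=0$. So all
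three pairs are dependent. Given $x=0$, the variable $u$ is random but $y=1$
determines it. Given $y=2$, it is random but $x=1$ determines it. The only
conditional independence is therefore $x\cind y\mid u$, and both models satisfy
the CFC.

\emph{Formula~\eqref{eq:weak}.} We use a known degree argument; compare
\citep{miklau2004,garrabrant2021}. The probability of an event
$E\subseteq\{0,1\}^3$ is a multilinear integer polynomial in the three success
probabilities. It has degree one in the $k$th exactly when $E$ varies with the
$k$th bit. If $E$ and $F$ both vary with that bit, then $P(E)P(F)$ has degree
two there, so $P(E)P(F)\ne P(E\cap F)$ by algebraic independence. Hence any two
functions that vary with a common bit are dependent.

A function that is statistically dependent on a bit varies with it. This
proves~\eqref{eq:weak} in the chain, and for $\epsilon_x$ in the edge model. A
residual that is dependent on $\epsilon'$ is not a function of $\epsilon_x$
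alone. Being symmetric in the other two bits, it varies with $\epsilon_u$. So
any two such residuals are dependent as well.

\emph{Assumption~\ref{ass:rf}.} We have $x\notcind y$, and $x$ and $r$ involve
no common noise in either model.

\emph{The variant with squares.} Let $\epsilon_x\in\{1,2\}$,
$\epsilon_u\in\{0,3\}$ and $\epsilon_y\in\{0,15\}$, with the same
probabilities. Then $y=x^4+x^4\epsilon'$ with
$\epsilon'=(1+\epsilon_u)^2(1+\epsilon_y)-1$. The variables $\log_2x$,
$\log_4u$ and $\log_{16}y$ are again the partial sums of three bits, so the
same arguments apply.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:cauchy}]
We use the complex parametrization of Cauchy laws; see
\citep{letac1977,mccullagh1996}. Let $\Phi$ be bounded and continuous on the
closed upper half-plane and holomorphic inside it. For a standard Cauchy
variable $\epsilon$ and $\operatorname{Im}w>0$, the Poisson integral formula
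reads
\[
\mathbb E\,\Phi(\operatorname{Re}w+\epsilon\operatorname{Im}w)=\Phi(w).
\]
The map $\psi(w)=-1/(w+\ii)$ sends the closed upper half-plane into the open
one. Both mechanisms of the chain equal
$\operatorname{Re}\psi(t)+z\operatorname{Im}\psi(t)$. For $\tau\ge0$, apply the
formula to $\exp(\ii\tau w)$ and then to $\exp(\ii\tau\psi(w))$:
\[
\mathbb E[\exp(\ii\tau y)\mid x]
=\mathbb E[\exp(\ii\tau\psi(u))\mid x]
=\exp\bigl(\ii\tau\psi(\psi(x))\bigr).
\]
Since $\psi(\psi(x))=\bigl(x+\ii(x^2+2)\bigr)/(x^2+4)$, the conditional law of
$y$ given $x$ is that of the edge model.

Assumption~\ref{ass:nl} holds by Proposition~\ref{prop:scope}(c). Because
$\psi$ is injective, the laws of $u$ and of $y$ given $x$ vary with $x$, and
the law of $y$ given $(x,u)$ varies with $u$ only. So all pairs are dependent,
and $u\notcind y\mid x$. The joint density $p(x)p(u\mid x)p(y\mid u)$ is
positive, so $x\cind u\mid y$ would force $p(u\mid x)$ to factorize and give
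$x\cind u$. This proves the CFC for both models. Finally, $x\notcind y$, while
$x$ is dependent on no noise except $\epsilon_x$, and $r\cind\epsilon_x$. This
proves~\eqref{eq:weak}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

\begin{proof}
Suppose~\eqref{eq:nl} holds with $(\alpha,\beta)$ not constant. After affine
changes of $t$ and $\xi$, we may assume $\alpha(0)=\gamma(0)=0$ and
$\beta(0)=\delta(0)=1$. Then $\xi(t,z)=m(t,p(0),z)$. Put
$L_s(t)=\alpha(s)+\beta(s)t$. Comparing coefficients in $z$ gives
\begin{align}
\sigma(L_s(t),p(s))&=\delta(s)\,\sigma(t,p(0)),\label{eq:sig}\\
\mu(L_s(t),p(s))&=\gamma(s)+\delta(s)\,\mu(t,p(0)).\label{eq:mu}
\end{align}

We claim that a continuous $\lambda$ is affine if $\lambda\circ L_s-\lambda$ is
constant for each $s$. If some $\beta(s)\ne1$, then $L_s$ has a fixed point
$t_0$, so this constant is zero. Iterating $L_s$ or its inverse then gives
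$\lambda\equiv\lambda(t_0)$. Otherwise $\alpha$ covers an interval. The shifts
$h$ for which $\lambda(t+h)-\lambda(t)$ is constant in $t$ form a group
containing that interval, hence all of $\R$. So $\lambda-\lambda(0)$ is
additive and continuous, and therefore linear.

\emph{Case (a).} Take logarithms in~\eqref{eq:sig}. The claim makes $\lambda$
affine, a contradiction.

\emph{Case (b).} Equation~\eqref{eq:sig} gives $\delta\equiv1$. The claim,
applied to~\eqref{eq:mu}, again makes $\lambda$ affine.

\emph{Case (c).} By~(a), $\sigma(t)=c_2\exp(\kappa t)$. If $\kappa=0$, then
$\mu$ is affine by~(b), which is the first excluded form. If $\kappa\ne0$,
then~\eqref{eq:sig} gives $\beta\equiv1$ and $\delta=\exp(\kappa\alpha)$.
By~\eqref{eq:mu}, $\mu(t+h)-\exp(\kappa h)\mu(t)$ is constant in $t$ for all
$h$ in an interval. Such $h$ form a group, so this holds for every $h$. With
$\nu=\mu-\mu(0)$ we obtain
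\[
\nu(1)+\exp(\kappa)\,\nu(t)=\nu(t+1)=\nu(t)+\exp(\kappa t)\,\nu(1).
\]
Hence $\nu(t)$ is a multiple of $\exp(\kappa t)-1$, which is the second
excluded form.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ashman et~al.(2023)]{ashman2023}
M.~Ashman, C.~Ma, A.~Hilmkil, J.~Jennings, and C.~Zhang.
Causal reasoning in the presence of latent confounders via neural ADMG
learning. In \emph{ICLR}, 2023. arXiv:2303.12703.

\bibitem[Cai et~al.(2019)]{cai2019}
R.~Cai, J.~Qiao, K.~Zhang, Z.~Zhang, and Z.~Hao.
Causal discovery with cascade nonlinear additive noise models.
arXiv:1905.09442, 2019.

\bibitem[Garrabrant(2021)]{garrabrant2021}
S.~Garrabrant. Temporal inference with finite factored sets.
arXiv:2109.11513, 2021.

\bibitem[Hoyer et~al.(2009)]{hoyer2009}
P.~O. Hoyer, D.~Janzing, J.~M. Mooij, J.~Peters, and B.~Sch\"olkopf.
Nonlinear causal discovery with additive noise models.
In \emph{Advances in Neural Information Processing Systems 21}, 2009.

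\bibitem[Immer et~al.(2023)]{immer2023}
A.~Immer, C.~Schultheiss, J.~E. Vogt, B.~Sch\"olkopf, P.~B\"uhlmann, and
A.~Marx. On the identifiability and estimation of causal location-scale noise
models. In \emph{ICML}, 2023. arXiv:2210.09054.

\bibitem[Khan et~al.(2026)]{khan2026}
M.~Khan, S.~Shimizu, and T.~Pham.
Beyond additivity: Causal discovery in location-scale noise models with hidden
variables. arXiv:2606.08196, 2026.

\bibitem[Letac(1977)]{letac1977}
G.~Letac. Which functions preserve Cauchy laws?
\emph{Proc. Amer. Math. Soc.}, 67:277--286, 1977.

\bibitem[Maeda and Shimizu(2021)]{maeda2021}
T.~N. Maeda and S.~Shimizu.
Causal additive models with unobserved variables. In \emph{UAI}, 2021.

\bibitem[McCullagh(1996)]{mccullagh1996}
P.~McCullagh. M\"obius transformation and Cauchy parameter estimation.
\emph{Ann. Statist.}, 24(2):787--808, 1996.

\bibitem[Miklau and Suciu(2004)]{miklau2004}
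G.~Miklau and D.~Suciu.
A formal analysis of information disclosure in data exchange.
In \emph{SIGMOD}, 2004.

\bibitem[Peters et~al.(2011)]{peters2011}
J.~Peters, J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf.
Identifiability of causal graphs using functional models. In \emph{UAI}, 2011.

\bibitem[Pham et~al.(2026)]{pham2026}
T.~Pham, T.~N. Maeda, and S.~Shimizu.
Causal additive models with unobserved causal paths and backdoor paths.
In \emph{AISTATS}, 2026. arXiv:2502.07646.

\bibitem[Schultheiss and B\"uhlmann(2023)]{schultheiss2023}
C.~Schultheiss and P.~B\"uhlmann.
Assessing the overall and partial causal well-specification of nonlinear
additive noise models. arXiv:2310.16502, 2023.

\bibitem[Shimizu et~al.(2006)]{shimizu2006}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen.
A linear non-Gaussian acyclic model for causal discovery.
\emph{J. Mach. Learn. Res.}, 7:2003--2030, 2006.

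\bibitem[Spirtes et~al.(2000)]{spirtes2000}
P.~Spirtes, C.~Glymour, and R.~Scheines.
\emph{Causation, Prediction, and Search}. MIT Press, 2nd edition, 2000.

\bibitem[Tramontano et~al.(2024)]{tramontano2024}
D.~Tramontano, M.~Drton, and J.~Etesami.
Parameter identification in linear non-Gaussian causal models under general
confounding. arXiv:2405.20856, 2024.

\bibitem[Wang and Drton(2023)]{wang2023}
Y.~S. Wang and M.~Drton.
Causal discovery with unobserved confounding and non-Gaussian data.
\emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2007.11131.

\end{thebibliography}

\end{document}
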